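# MULTI-STAGE BAYESIAN OPTIMISATION WITH FINITELY MANY ABORTED RUNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-stage Bayesian optimisation with unknown stopping constraints, one violated constraint ends the run. The existing guarantee lets the number of aborted runs grow with the budget $T$, and its regret bound needs an optimal policy that keeps a fixed margin from every constraint. We give an algorithm that, on processes without dead ends, aborts only finitely often over an infinite sequence of episodes. It competes with the true optimum even when that optimum lies on the constraint boundary, and it needs no safe seed. For a Matérn-$\nu$ kernel on $d$-dimensional state–action pairs with $\nu>1$ and $\nu\ge d/2$, this holds for almost every choice of constraint thresholds, with regret $\widetilde O(T^{(\nu+d)/(2\nu+d)})$. The smoothness condition is exact: for every other $\nu$ there is an instance, with a whole interval of thresholds, on which every no-regret algorithm aborts infinitely often. For general kernels we sharpen the abort bound and prove a regret bound that uses no feasibility assumption.

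## 1 INTRODUCTION

Chemical synthesis and heat treatment pass a sample through several operations, each chosen after the result of the previous one is measured. A sample that fails an inspection is discarded, together with everything that its remaining stages would have revealed. An optimiser for such a process is judged both by its regret and by the number of runs that it loses.

Anonymous (2026) formalised this problem and analysed the algorithm `FI-O-VI`. With $M$ constraints, maximal information gain $\gamma_T$ and a feasibility tolerance that has decreased to $\xi_T$, their abort count and regret satisfy

$$A_T=O\big(M\gamma_T/\xi_T^2\big),\qquad R_T=\widetilde O\big(\gamma_T/\xi_T^2+\gamma_T\sqrt T\big).\tag{1}$$

The first bound diverges even for a constant tolerance. The second assumes that no constraint is ever active along an optimal trajectory. These limitations seem to pull in opposite directions, because an optimum on the boundary requires locating that boundary ever more precisely. We therefore ask: **can a learner converge to the constrained optimum and still lose only finitely many runs?**

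It can. A smooth boundary can be located by extrapolation from its feasible side. The obstacle is that the state is random, so the learner cannot sample where it wishes. Our algorithm postpones a risky action whenever safe and informative actions are available at a noticeable fraction of nearby states. A maximal inequality shows that postponing is cheap, and an induction over scales shows that it prevents all but finitely many aborts. Related work is discussed in Appendix A.

**Contributions**

- We propose Deferring Value Iteration (`DVI`, Section 3). Under a standard constraint qualification, its total abort count is finite and has an exponential tail (Theorem 1). For smooth enough kernels, the qualification holds for almost every threshold (Proposition 1).
- For general kernels, we reduce the abort bound in Eq. 1 to $H\gamma_T$, where $H$ is the number of stages (Theorem 1). We also bound the regret without either feasibility assumption of Anonymous (2026) (Theorem 2). This covers noisy post-transition constraints, a case they left open.
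- We determine exactly which Matérn kernels allow finitely many aborts for almost every threshold (Theorem 3).

## 2 Problem Setting, Regularity and Feasibility Assumptions

### 2.1 Problem Setting

Let $\mathcal A=[0,1]^{d_a}$, $\mathcal S_0=\{s_0\}$ and $\mathcal S_h=\mathbb R^{d_s}$ for $h\ge1$. Put $\mathcal Z_h=\mathcal S_h\times\mathcal A$ and $d=d_s+d_a$. At stage $h\in\{0,\dots,H-1\}$ the learner sees $s_h$ and picks $a_h$. It then observes, without noise, the $m_h$ constraint values

$$g_{h,j}(z_h)=q_{h,j}(z_h)-\tau_{h,j},\qquad z_h=(s_h,a_h).$$

The functions $q_{h,j}$ are unknown. The threshold vector $\tau\in\mathbb R^M$, with $M=\sum_hm_h$, is known. The analysis of Anonymous (2026) has $\tau=0$, and their benchmarks use general $\tau$.

Write $G_h=\min_jg_{h,j}$. If $G_h(z_h)<0$, the episode aborts with reward zero. Otherwise

$$s_{h+1}=f_h(z_h)+\epsilon_h,\qquad\epsilon_h\sim\mathcal N(0,\sigma_h^2I),$$

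with $f_h$ unknown and $\sigma_h>0$ known. Let $\underline\sigma$ and $\overline\sigma$ be the smallest and largest $\sigma_h$. A completed episode earns $\mathcal J(s_H)$, where $\mathcal J$ is a known Borel function with values in $[0,1]$.

Let $I_h^t$ indicate that episode $t$ reaches stage $h$, and let $v^\star$ be the optimal expected reward. We study

$$A_T=\sum_{t\le T}(1-I_H^t),\qquad A_\infty=\sup_TA_T,\qquad R_T=\sum_{t\le T}\big(v^\star-I_H^t\mathcal J(s_H^t)\big).$$

### 2.2 Regularity and Feasibility Assumptions

**Regularity Assumptions** Every $q_{h,j}$ and every coordinate of $f_h$ has norm at most $B$ in the reproducing kernel Hilbert space $\mathcal H_\kappa$ of a known continuous kernel on $\mathbb R^d$ with $\kappa(z,z)\le1$. For $D\subset\mathbb R^d$, let $\gamma_T(D)$ be the supremum of $\frac12\log\det(I+\mathbf K)$ over Gram matrices $\mathbf K$ of $T$ points of $D$, with repetitions allowed.

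We call $\kappa$ *$\nu$-smooth* if $\mathcal H_\kappa$ embeds continuously in the Sobolev space $W^{\nu+d/2,2}(\mathbb R^d)$. For the Matérn-$\nu$ kernel the two spaces coincide. The squared exponential kernel is $\nu$-smooth for every $\nu$. Members of such a space vanish at infinity, and for $\nu>1$ they are $C^1$ and Lipschitz.

**Feasibility Assumptions** The next two assumptions are those of Anonymous (2026). We invoke them only where stated.

**Assumption 1** (No dead ends). There is $\xi_{\rm reach}>0$ such that $\max_aG_h(s,a)\ge\xi_{\rm reach}$ for all $h$ and $s\in\mathcal S_h$.

**Assumption 2** (Interior optimum). There is $\xi_{\rm opt}\in(0,\xi_{\rm reach}]$ such that some optimal policy has $G_h(z_h)\ge\xi_{\rm opt}$ almost surely at every stage.

In place of Assumption 2 we use the Mangasarian–Fromovitz constraint qualification. It places no restriction on the location of the optimum.

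**Definition 1** (Regular constraints). The constraints are *regular* if, for every $h$ and every $z\in\mathcal Z_h$ with $G_h(z)=0$, some $z'\in\mathcal Z_h$ satisfies $\nabla g_{h,j}(z)\cdot(z'-z)>0$ for all $j$ with $g_{h,j}(z)=0$.

The gradient is taken jointly in state and action. Feasible action sets may therefore be disconnected, and their components may appear or vanish as the state varies.

## 3 Methodology

### 3.1 From Exact Observations to Certified Actions

Fix a stage $h$ and an episode $t$, and drop these indices. Let $\mathcal X$ be the set of pairs executed at this stage in earlier episodes, aborted or not. Let $\mu_j$ be the minimum-norm interpolant of $q_j$ on $\mathcal X$. Define the *width*

$$w(z)=\sup\{|u(z)|:\ \|u\|_\kappa\le2B,\ u=0\text{ on }\mathcal X\},$$

which is $2B$ times the noise-free posterior standard deviation. Put

$$L=\min_j(\mu_j-\tau_j)-w/2,\qquad U=L+w.$$

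Since $q_j-\mu_j$ vanishes on $\mathcal X$ and has norm at most $B$,

$$G-w\le L\le G\le U.\tag{2}$$

A pair is *certified* if $L\ge0$. At an unconstrained stage we set $w=0$ and $L=G=U=+\infty$.

With the convention that an empty supremum is zero, let

$$\omega(s)=\sup\{w(s,a):U(s,a)\ge0\},\qquad\varphi(s)=\sup\{w(s,a):L(s,a)\ge0\}.$$

These are the largest widths among possibly feasible actions and among certified actions, so $\varphi\le\omega$.

Let $\Box(s,r)=s+[-r,r]^{d_s}$ and $\ell=\min\{1,\underline\sigma^2\}/(6\sqrt{d_s})$. The *halo* of a set $E$ of states is

$$\mathrm{halo}_\theta(E)=E\cup\big\{s:\ \mathrm{vol}(E\cap\Box(s,r))>\theta\,\mathrm{vol}\,\Box(s,r)\text{ for some }0<r\le\ell\big\}.$$

For $y>0$, set $\theta(y)=1/\log(\mathrm e+1/y)$ and

$$E(y)=\{\varphi\ge y\theta(y)\},\qquad E^*(y)=\mathrm{halo}_{\theta(y)}(E(y)),\qquad F(y)=E(y)\cup\{\omega\ge y\}.$$

At stage $0$ we put $E^*(y)=E(y)$ instead. All three sets shrink as $y$ grows. States in $E(y)$ offer an informative certified action, and states in $F(y)$ are those whose constraints are still unresolved at level $y$.

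### 3.2 Optimistic Value Iteration

Let $\xi_1\ge\xi_2\ge\dots>0$ be a deterministic schedule. A *transition model* supplies, before each episode, estimates $\hat f_{h,t}$ and bonuses $e_{h,t}$ with values in $[0,1]$. Episode $t$ is *valid* if

$$\min\{1,|f_h-\hat f_{h,t}|/\sigma_h\}\le e_{h,t}\quad\text{on }\mathcal Z_h\text{ for all }h.$$

Lemma 3 gives two standard choices: a *global* Gaussian process (GP), and *local* GPs on a refining partition.

Let $P_h$ and $\widehat P_{h,t}$ denote integration against $\mathcal N(f_h,\sigma_h^2I)$ and $\mathcal N(\hat f_{h,t},\sigma_h^2I)$. Starting from $\widetilde V_{H,t}=\mathcal J$, define

$$\widetilde Q_{h,t}=\min\{1,\widehat P_{h,t}\widetilde V_{h+1,t}+e_{h,t}\},\qquad
\widetilde V_{h,t}(s)=\begin{cases}1,&s\in F(\xi_t),\\ \sup\{\widetilde Q_{h,t}(s,a):L(s,a)\ge0\},&\text{otherwise.}\end{cases}\tag{3}$$

### 3.3 Overall Algorithm and Extensions

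**Algorithm 1** (`DVI`). Before episode $t$, update the models and solve Eq. 3. At each state $s$ that is reached, use the first rule that applies.

1. *Risky probe.* If $\omega(s)\ge\xi_t$ and $s\notin E^*(\omega(s))$, play an action attaining $\omega(s)$.
2. *Safe probe.* If $s\in E(\xi_t)$, play an action attaining $\varphi(s)$.
3. *Greedy step.* If a certified action exists, play one that maximises $\widetilde Q_{h,t}(s,\cdot)$ among certified actions to within $t^{-2}$.
4. *Fallback.* Play a maximiser of $U(s,\cdot)$.

Selections are taken to be universally measurable. The halo test in Rule 1 is the deferral. Neither $\xi_{\rm reach}$ nor $\xi_{\rm opt}$ is an input.

**Post-Transition Stopping Constraints.** An inspection of $s_{h+1}$ is a constraint at stage $h+1$ that ignores the action. The last inspection becomes an extra stage with $\widetilde Q=\mathcal J$. Such problems have dead ends, but the proof of Theorem 2 uses neither Assumption 1 nor a common kernel for transitions and constraints. Theorem 2 therefore applies to them, with $H+1$ stages.

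## 4 Theoretical Analysis

Let $N(D,y)$ be the largest length of a sequence in $D$ in which each point has width at least $y$ given its predecessors. Adding data only reduces widths. So at any one stage, at most $N(D,y)$ executed pairs lie in $D$ and have width at least $y$. Lemma 2 shows that

$$\begin{aligned}N(D,y)&\le\gamma_T(D)&&\text{if }y\ge8B\sqrt{(\gamma_T(D)+1)/T},\\ N(D,y)&=O(y^{-d/\nu})&&\text{if }\kappa\text{ is }\nu\text{-smooth and }D\text{ is bounded.}\end{aligned}\tag{4}$$

### 4.1 Constraint Violation Counts

**Theorem 1** (Abort count of `DVI`). *Suppose Assumption 1 holds, and run `DVI` with any schedule and any transition model.*

*(a) On every trajectory, if $D_h$ contains the pairs at which stage $h$ aborted in the first $T$ episodes, then*

$$A_T\le\sum_{h=0}^{H-1}N\big(D_h,\min\{\xi_T,\xi_{\rm reach}\}\big).$$

*(b) If $\kappa$ is $\nu$-smooth with $\nu>1$ and the constraints are regular, there is $C_\star<\infty$ such that*

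$$\mathbb P\big(A_\infty>C_\star(1+\log(1/\delta))\big)\le\delta\qquad\text{for all }\delta\in(0,1).$$

*The constant depends on $\kappa$, $B$, $H$ and the constraints, and polynomially on $1/\underline\sigma$. It does not depend on the schedule, the transitions or $\mathcal J$.*

Part (a) with Eq. 4 gives $A_T\le H\gamma_T$ once $\min\{\xi_T,\xi_{\rm reach}\}\ge8B\sqrt{(\gamma_T+1)/T}$. Up to constants, this is the whole range of tolerances in which Eq. 1 is nontrivial. The factor $\xi_T^{-2}$ disappears, and constrained stages are counted instead of constraints.

The idea behind part (b) is the following. Near a boundary point, regularity provides at each scale $r$ a feasible cube with margin proportional to $r$. If this cube is certified and the action is not deferred, most of the cube has already been explored. Extrapolation then reduces the nearby width to a small multiple of $r$ plus $O(r^\nu)$, which certifies the cube at scale $r/2$. Iterating drives the width to zero. A risky probe of small width can therefore abort only if some nearby state is unresolved at a fixed coarse level, and this can happen only finitely often.

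Regularity is the typical case.

**Proposition 1** (Genericity). *Let $\kappa$ be $\nu$-smooth with $\nu>1$ and $\nu\ge d/2$. For any functions $q_{h,j}\in\mathcal H_\kappa$, the constraints are regular for Lebesgue-almost every $\tau\in\mathbb R^M$.*

### 4.2 Value Regret Rate

Let $\Delta(\xi)$ be the loss in optimal value when every threshold is raised by $\xi$. For $\delta\in(0,1)$, define

$$b_T=\overline\sigma\big(\sqrt{d_s}+\sqrt{2\log(HT/\delta)}\big),\qquad\mathcal D_T=\{|s|\le|s_0|+B\sqrt{d_s}+b_T\}\times\mathcal A,$$

and write $\gamma_T=\gamma_T(\mathcal D_T)$. Put $\Lambda(b)=2+3^{d_s}\mathrm e^{b+1}$, so that $\Lambda(b_T)=T^{o(1)}$. Let $S_T=\sum_{t\le T}\sum_hI_{h+1}^te_{h,t}(z_h^t)$, and let $n_T$ be the number of invalid episodes up to $T$.

**Theorem 2** (Regret of `DVI`). *Without any feasibility assumption, with probability at least $1-3\delta$, all pairs executed up to episode $T$ lie in $\mathcal D_T$ and*

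$$R_T\le\sum_{t\le T}\Delta(\xi_t)+\frac{4\Lambda(b_T)}{\theta(\xi_T)}\Big(HN\big(\mathcal D_T,\xi_T\theta(\xi_T)\big)+\log\frac1\delta\Big)+2S_T+n_T+\sqrt{2HT\log\frac1\delta}+2H.\tag{5}$$

The first two terms are the cost of learning the constraints. Under Assumption 2, $\Delta(\xi)=0$ for $\xi\le\xi_{\rm opt}$, so the first term is bounded whenever $\xi_t\to0$. It also remains small without that assumption.

**Proposition 2** (Cost of a margin). *We have $\Delta(\xi)=O(\xi)$ in each of these cases:*

*(a) for every kernel and almost every $\tau$;*

*(b) under the hypotheses of Theorem 1(b).*

For a general kernel, take the global model and a constant schedule equal to a sufficiently large multiple of $\sqrt{(\gamma_T+1)/T}\log T$. Eq. 4, Eq. 5 and Lemma 3 give $R_T=\widetilde O((\gamma_T+1)\sqrt T)$ for almost every $\tau$, with neither Assumption 1 nor Assumption 2. For smooth kernels we obtain our main guarantee.

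**Corollary 1.** *Let $\kappa$ be $\nu$-smooth with $\nu>1$. Suppose that Assumption 1 holds and the constraints are regular. With $\xi_t=t^{-\nu/(\nu+d)}$ and the local model,*

$$\mathbb E A_\infty<\infty,\qquad R_T=\widetilde O\big(T^{(\nu+d)/(2\nu+d)}\big),$$

*where the regret bound holds in expectation and with high probability. The constraints contribute only the lower-order term $T^{d/(\nu+d)+o(1)}$. For the squared exponential kernel, any choice $\nu>d$ with the global model gives $\mathbb EA_\infty<\infty$ and $R_T=\widetilde O(\sqrt T)$.*

**Comparison with `FI-O-VI`.** For a Matérn kernel with $\nu>1$ and $\nu\ge d/2$, write $p=d/(2\nu+d)$.

| | Conditions | Aborts | Regret |
|---|---|---|---|
| `FI-O-VI` | Assumptions 1 and 2 | $\widetilde O(T^p/\xi_T^2)$ | $\widetilde O(T^p/\xi_T^2+T^{1/2+p})$ |
| `DVI` | Assumption 1, almost every $\tau$ | $O(1)$ | $\widetilde O(T^{1/2+p/2})$ |

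The better regret exponent comes from a known partitioning technique. The new elements are the bounded abort count and the removal of Assumption 2.

### 4.3 The Exact Smoothness Threshold

Call an algorithm *no-regret* if $\mathbb ER_T=o(T)$ on every instance satisfying Assumptions 1 and 2.

**Theorem 3** (Sharpness). *Let $\kappa$ be the Matérn-$\nu$ kernel on $\mathbb R^d$.*

*(a) If $\nu>1$ and $\nu\ge d/2$, the algorithm of Corollary 1 is no-regret. For any transitions and any $q_{h,j}$, it has $\mathbb EA_\infty<\infty$ for almost every $\tau$ at which Assumption 1 holds.*

*(b) If $\nu\le1$ or $\nu<d/2$, there is a two-stage process with one constraint, and an interval of thresholds satisfying Assumptions 1 and 2, such that every no-regret algorithm has $A_\infty=\infty$ almost surely at each of these thresholds.*

*(c) For every $\nu$ and all small $\xi$, an algorithm with $\mathbb ER_T=o(T)$ on all instances with $\xi_{\rm opt}\ge\xi$ almost surely aborts $\Omega(\xi^{-d/\nu})$ times on one such instance, whose infeasible set lies in $[0,1]^d$.*

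Part (c) matches Theorem 1(a) with $\xi_t\equiv\xi$. For the widely used Matérn-$5/2$ kernel, parts (a) and (b) say that finitely many aborts suffice for almost every threshold exactly when $d\le5$.

## 5 Conclusion

Convergence to a constrained optimum does not require a growing number of lost runs, even when constraints are active. It is enough to defer risky actions while safe information is available nearby. For Matérn kernels, this succeeds for almost every threshold throughout the range in which any algorithm can.

**Limitations and Future Work.** As in the analysis of Anonymous (2026), constraints are observed exactly, the process noise is positive, and the Bellman recursion is solved without approximation. The constant $C_\star$ can be large for nearly degenerate constraints. We do not claim that the regret exponent is optimal, and we have not implemented the algorithm.

## A Related Work

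**Constrained Bayesian Optimisation.** The closest work is Anonymous (2026). We take from it the problem, the decreasing tolerance, and the treatment of transition error through total variation. Iwazaki et al. (2023) bound failures in a single stage under an interior-optimum condition. Optimistic methods (Xu et al., 2023) control the summed size of violations, which does not bound their number. Our safe probes follow the safe-set expansion of Sui et al. (2015). That method avoids violations, but it needs a safe seed and competes only with the region reachable from it.

**Reinforcement Learning.** Methods for constrained problems typically allow violations that grow with $T$ (Wei et al., 2024) or rely on a safe prior policy (Wendl et al., 2026). Kernel models without stopping constraints are studied, under differing assumptions, by Kakade et al. (2020), Flynn et al. (2026) and Hu & Simchi-Levi (2026). Assigning the maximal value to unresolved states is the device of R-max (Brafman & Tennenholtz, 2002). Our local transition model follows Janz et al. (2020) and Vakili & Olkhovskaya (2023).

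**Approximation and Critical Values.** Lemma 2 is a form of the noise-free variance bounds of Iwazaki (2025) and of the determinant argument of DeVore et al. (2013) and Wenzel et al. (2021). Obtaining constraint qualifications from Sard's theorem is classical (Spingarn & Rockafellar, 1979). Our lower bounds combine hidden bumps, as in Bull (2011), with a nested construction in the style of Whitney (1935).

## B Preliminaries

Cubes are axis-parallel, and a cube in $\mathcal Z_0$ means $\{s_0\}$ times a cube of actions. Constants $C$ may change between occurrences and never depend on the observed data.

**Lemma 1.** *Let $\kappa$ be $\nu$-smooth and let $K$ be a cube of side $r\le1$.*

*(a) The features $\kappa(z,\cdot)$, $z\in K$, lie within $Cr^\nu$ of a subspace of dimension at most $C$.*

*(b) If $Z\subset K$ is measurable with $\mathrm{vol}\,Z\ge\beta\,\mathrm{vol}\,K$, then every width function satisfies $\sup_Kw\le C_\beta(\sup_Zw+r^\nu)$. The same holds for cubes in $\{s_0\}\times\mathbb R^{d_a}$.*

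*Proof.* Let $k=\lfloor\nu\rfloor$, and split $u\in\mathcal H_\kappa$ at Fourier frequency $1/r$. By Cauchy–Schwarz, the high-frequency part is bounded by $Cr^\nu\|u\|_\kappa$. Since $k+1>\nu$, the derivatives of order $k+1$ of the low-frequency part are bounded by $Cr^{\nu-k-1}\|u\|_\kappa$. Let $p_u$ be the degree-$k$ Taylor polynomial of that part at the centre of $K$. Then $\sup_K|u-p_u|\le Cr^\nu\|u\|_\kappa$.

The coefficients of $p_u$ are bounded linear functionals of $u$. Their representers span the subspace in (a).

The inequality of Brudnyi & Ganzburg (1973) states that, for a convex body $K\subset\mathbb R^n$ and $Z$ as in (b), every polynomial $p$ of degree at most $k$ satisfies $\sup_K|p|\le(4n/\beta)^k\sup_Z|p|$. Apply it to $p_u$ for each $u$ in the definition of $w$, restricting to the slice if needed. This gives (b). □

**Lemma 2.** *The first line of Eq. 4 holds for every kernel. If $\kappa$ is $\nu$-smooth, $x\ge1$ and $D\subset[-x,x]^{d_s}\times\mathcal A$, then $N(D,y)\le Cx^{d_s}y^{-d/\nu}$.*

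*Proof.* By Gram–Schmidt, a sequence of length $n$ as in the definition of $N$ has $\det\mathbf K\ge(y/2B)^{2n}$.

Suppose such a sequence exists with $n=\lfloor\gamma_T(D)\rfloor+1$. We have $n\le T$ because $\gamma_T(D)\le\frac T2\log2$. Repeat each point $k=\lfloor T/n\rfloor\ge T/(2n)$ times. The condition on $y$ gives $k(y/2B)^2\ge8$. Hence $\gamma_T(D)\ge\frac12\log\det(I+k\mathbf K)\ge\frac n2\log8>n$, a contradiction.

For the second claim, cover $D$ by equal cubes and use Lemma 1(a). For each $m\ge1$, all features lie within $C(x^{d_s}/m)^{\nu/d}$ of a subspace of dimension at most $m$. The eigenvalues of $\mathbf K$ after the $m$-th therefore sum to at most $Cn(x^{d_s}/m)^{2\nu/d}$. Taking $m=\lfloor i/2\rfloor$ bounds the $i$-th eigenvalue by $C(n/i)(x^{d_s}/i)^{2\nu/d}$, and this also holds for $i=1$. Multiply these bounds and use $n!\ge(n/\mathrm e)^n$ to get $(y/2B)^2\le C(x^{d_s}/n)^{2\nu/d}$. □

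**Lemma 3.** *Fix $\delta_0\in(0,1)$. The following models have $\mathbb E\sup_Tn_T\le\delta_0$. When the executed pairs lie in $\mathcal D_T$, the global model has $S_T=\widetilde O((\gamma_T+1)\sqrt T)$. For $\nu$-smooth $\kappa$, the local model has $S_T=\widetilde O(T^{(\nu+d)/(2\nu+d)})$.*

*Proof.* Consider GP regression with regulariser $1$, adaptively chosen inputs and $\mathcal N(0,\sigma^2)$ noise. Write $\hat u_n$ and $\varsigma_n$ for the posterior mean and standard deviation. If $\|u\|_\kappa\le B$, then with probability at least $1-\eta$, for all $n$ and $z$,

$$|u(z)-\hat u_n(z)|\le\big(B+\sigma\sqrt{\log\det(I+\mathbf K_n)+2\log(1/\eta)}\big)\varsigma_n(z)$$

(Abbasi-Yadkori, 2012; Chowdhury & Gopalan, 2017). Also $\sum_{i\le n}\varsigma_{i-1}(z_i)\le C\sqrt{n\log\det(I+\mathbf K_n)}$ (Srinivas et al., 2010). In both models the bonus is this confidence radius times $\sqrt{d_s}/\sigma_h$, capped at $1$.

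The global model uses all transitions of the stage, with $\eta=\delta_0/(2Hd_st^2)$ in episode $t$. The claims follow directly.

The local model starts from the partition into unit cubes. Each cube has its own GP, fitted to the transitions observed in it since its creation. A cube of side $r$ splits into $2^d$ cubes after $\lceil r^{-2\nu}\rceil$ observations. In cubes without data the confidence bound is deterministic. Number the other cubes in the order of their first input, and apply the bound conditionally on the history at that moment. At most $t$ cubes per stage have data in episode $t$, so $\eta=\delta_0/(2Hd_st^3)$ suffices.

By Lemma 1(a), a cube with $n$ observations has $\log\det(I+\mathbf K_n)\le C(\log(1+n)+nr^{2\nu})=O(\log T)$. For any $r\le1$, the number of cubes with data is $\widetilde O(r^{-d})+O(Tr^{2\nu})$. The first term counts cubes of side at least $r$. The second counts smaller cubes through the observations used by their parents. Take $r=T^{-1/(2\nu+d)}$ and apply Cauchy–Schwarz over the cubes. □

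**Lemma 4.** *Let $X_i,X_i'\in\{0,1\}$ be adapted, and suppose $\mathbb E[X_i\mid\mathcal F_{i-1}]\le\lambda\,\mathbb E[X_i'\mid\mathcal F_{i-1}]$ for a constant $\lambda\ge1$. With probability at least $1-\delta$, for all $n$,*

$$\sum_{i\le n}X_i\le4\lambda\Big(\sum_{i\le n}X_i'+\log\frac1\delta\Big).$$

*Proof.* Checking the four cases gives $\exp(X_i/(4\lambda)-X_i')\le1+X_i/(2\lambda)-X_i'/2$. The products of the left-hand sides thus form a supermartingale. Apply Ville's inequality. □

## C Proofs

### C.1 Proof of the Abort Count Bound

In the next two lemmas, stage $h$ of episode $t$ is reached and $\epsilon$ is the noise that produces $s_h$, with $\epsilon=0$ if $h=0$. Probabilities are conditional on the history before $\epsilon$ is drawn. That history determines all the sets of Section 3.1.

**Lemma 5.** *For $h\ge1$, a Borel set $E$, $\theta\in(0,1]$ and $b\ge0$,*

$$\mathbb P\big(s_h\in\mathrm{halo}_\theta(E),\,|\epsilon|\le b\big)\le\frac{\Lambda(b)-1}{\theta}\,\mathbb P\big(s_h\in E,\,|\epsilon|\le b+1\big).$$

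*Proof.* This is the Hardy–Littlewood covering argument with a Gaussian weight. Let $\pi=\mathcal N(m,\sigma^2I)$ be the law of $s_h$. Take a compact subset of $\mathrm{halo}_\theta(E)\setminus E$ within distance $b$ of $m$. Cover it by finitely many of the boxes that witness membership in the halo. Vitali's lemma selects disjoint boxes $\Box_i$ whose triples still cover it.

Each triple has diameter at most $\min\{1,\sigma^2\}$ and lies within $b+1$ of $m$. The log-density of $\pi$ therefore varies by at most $b+1$ on it. Hence

$$\pi(3\Box_i)\le3^{d_s}\mathrm e^{b+1}\theta^{-1}\pi(E\cap\Box_i).$$

Sum over $i$, use inner regularity, and add the contribution of $E$ itself. □

**Lemma 6.** *For every $h$, every $y\ge\xi_t$ and every $b\ge0$,*

$$\mathbb P\big(s_h\in F(y),\,|\epsilon|\le b\big)\le\frac{\Lambda(b)}{\theta(y)}\,\mathbb P\big(w(z_h)\ge y\theta(y),\,|\epsilon|\le b+1\big).$$

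*Proof.* If $s_h\in E(y)\subset E(\xi_t)$, then Rule 1 or 2 is used, and $w(z_h)\ge\varphi(s_h)\ge y\theta(y)$.

If $s_h\in F(y)\setminus E^*(y)$, then $\omega(s_h)\ge y\ge\xi_t$ and $s_h\notin E^*(\omega(s_h))$. So Rule 1 is used, and $w(z_h)\ge y$.

These two cases settle $h=0$. For $h\ge1$, bound the probability of $E^*(y)$ by Lemma 5 and the first case, and then add the second case. □

The next two lemmas assume the hypotheses of Theorem 1(b). Fix a constrained stage and write $G=G_h$. For $h\ge1$ we have $g_{h,j}\to-\tau_{h,j}$ as $|s|\to\infty$, so Assumption 1 forces $-\tau_{h,j}\ge\xi_{\rm reach}$. Consequently $\{z\in\mathcal Z_h:G(z)\le\xi_{\rm reach}/2\}$ is compact for every $h$. Let $K_r(z)$ be the cube of side $2r$ centred at $z$ in the affine hull of $\mathcal Z_h$.

**Lemma 7.** *(a) There are $c_0\in(0,1]$, finitely many bounded relatively open sets $O_i\subset\mathcal Z_h$ covering $\{G=0\}$, and cubes $\Pi_i\subset\mathcal Z_h$ such that*

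$$G(z+\rho(z'-z))\ge\min\{G(z),0\}+c_0\rho\qquad(z\in O_i,\ z'\in\Pi_i,\ 0\le\rho\le c_0).$$

*(b) There are $c,r_0\in(0,1]$ with the following property. If $0<r\le r_0$ and $-cr\le G(z)\le0$, then $K_r(z)\cap\mathcal Z_h$ contains a cube $Z_r(z)$ of side $cr$ on which $G\ge cr$.*

*Proof.* Fix a zero $\bar z$ of $G$. The inequalities in Definition 1 are strict, so they persist when $z'$ ranges over a small cube $\Pi\subset\mathcal Z_h$. For $z$ near $\bar z$, $z'\in\Pi$ and small $\rho$, each constraint active at $\bar z$ has $\rho$-derivative bounded below by a positive constant along $z+\rho(z'-z)$. Each inactive constraint stays above a positive constant there. The segment lies in $\mathcal Z_h$ by convexity. A finite subcover of the zero set gives (a).

By compactness, choose $r_0\le c_0$ such that $\{-r_0\le G\le0\}\subset\bigcup_iO_i$. Let $C_0\ge1$ bound $|z'-z|$ in (a), and let $l>0$ be a lower bound on the sides of the $\Pi_i$. Put $c=\min\{l,c_0/2\}/C_0$. For $z\in O_i$ as in (b), the cube $z+(r/C_0)(\Pi_i-z)$ lies in $K_r(z)\cap\mathcal Z_h$ and has side at least $cr$. On it, $G\ge-cr+c_0r/C_0\ge cr$. □

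Set $\beta=\frac12(c/2)^d$. By Lemma 1(b) there is $C_1$ such that, for $r\le1/2$,

$$\sup_{K_r(z)}w\le C_1\Big(\sup_Zw+r^\nu\Big)\quad\text{whenever }Z\text{ fills at least a fraction }\beta\text{ of }K_r(z).\tag{6}$$

Let $C_2\ge1$ be a Lipschitz constant, for the maximum norm, of $G$ and of every width function. One exists because the ball of radius $2B$ in $\mathcal H_\kappa$ is uniformly Lipschitz. Define

$$\theta_0=\min\Big\{\beta,\frac1{4C_1}\Big\},\qquad r_1=\min\Big\{r_0,\frac\ell2,\Big(\frac c{4C_1}\Big)^{1/(\nu-1)}\Big\},$$

$$y_1=\min\Big\{\frac{cr_1}2,\mathrm e^{-1/\theta_0}\Big\},\qquad\theta_1=\Big(\frac c{8C_2}\Big)^{d_s}.$$

Then $\theta(y)\le\theta_0$ for all $y\le y_1$.

**Lemma 8.** *If Rule 1 aborts at $z=(s,a)$ with $w(z)\le y_1$, then $h\ge1$ and $s\in\mathrm{halo}_{\theta_1}(F(y_1))$.*

*Proof.* Put $y=w(z)=\omega(s)>0$. By Rule 1, $s\notin E^*(y)$ and $U(z)\ge0$. Hence $-y\le G(z)<0$, and the cube $Z_r=Z_r(z)$ exists for every $r\in[y/c,r_1]$. Call $r\le r_1$ *good* if $y\le cr$ and $w\le cr$ on $Z_r$.

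We claim that $r/2$ is good whenever $r$ is good. On $Z_r$ we have $G\ge cr\ge w$, so Eq. 2 shows that all of $Z_r$ is certified. Let $Z$ be the set of points of $Z_r$ whose state lies outside $E(y)$. If $h=0$, then $Z=Z_r$. If $h\ge1$, then $s\notin E^*(y)$ gives

$$\mathrm{vol}\big(E(y)\cap\Box(s,r)\big)\le\theta_0(2r)^{d_s}\le\tfrac12(cr)^{d_s},$$

so $Z$ fills at least half of $Z_r$. In both cases $Z$ fills at least a fraction $\beta$ of $K_r(z)$.

Each $(s',a')\in Z$ is certified, so $w(s',a')\le\varphi(s')<y\theta(y)\le\theta_0cr$. By Eq. 6,

$$\sup_{K_r(z)}w\le C_1(\theta_0cr+r^\nu)\le cr/2.$$

In particular $y\le cr/2$. So $Z_{r/2}$ exists, and it lies in $K_r(z)$. This proves the claim.

If $r_1$ were good, iteration would give $y=0$. Thus $r_1$ is not good. Since $y\le cr_1$, some $(s',a')\in Z_{r_1}$ has $w>cr_1$ and $G\ge cr_1$. If $h=0$, this gives $\omega(s)>y$, a contradiction. So $h\ge1$.

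For every $s''\in\Box(s',cr_1/(2C_2))$ we have $G(s'',a')\ge0$ and $w(s'',a')\ge cr_1/2\ge y_1$. This box is therefore contained in $F(y_1)$. It also lies in $\Box(s,2r_1)$, of which it fills a fraction $(c/(4C_2))^{d_s}>\theta_1$. As $2r_1\le\ell$, the lemma follows. □

*Proof of Theorem 1.* Rules 2 and 3 never abort. Rule 1 plays a pair of width at least $\xi_t$. Under Assumption 1, Rule 4 plays a pair with $U\ge\xi_{\rm reach}$ and $L<0$, whose width exceeds $\xi_{\rm reach}$. The definition of $N$ gives (a).

For (b), fix a stage at which the compact set $D=\{z\in\mathcal Z_h:G(z)\le0\}$ is nonempty. Let $X_t$ indicate that Rule 1 aborts at this stage in episode $t$ with width at most $y_1$. All other aborts at this stage number at most $N(D,\min\{y_1,\xi_{\rm reach}\})$.

We have $X_t=0$ unless $h\ge1$ and $\xi_t\le y_1$. Put

$$b=\max_{(s,a)\in D}|s|+B\sqrt{d_s},\qquad D'=\{|s|\le b+1+B\sqrt{d_s}\}\times\mathcal A.$$

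Since $|f_{h-1}|\le B\sqrt{d_s}$, an abort implies $|\epsilon|\le b$, and $|\epsilon|\le b+1$ implies $z_h\in D'$. Let $X_t'$ indicate that this stage executes a pair in $D'$ of width at least $y_1\theta(y_1)$. Lemmas 8, 5 and 6, applied in that order, give the hypothesis of Lemma 4 with

$$\lambda=\frac{\Lambda(b)^2}{\theta_1\theta(y_1)}.$$

On every trajectory $\sum_tX_t'\le N(D',y_1\theta(y_1))$. Hence, with probability at least $1-\delta/H$,

$$\sum_{t=1}^\infty X_t\le4\lambda\big(N(D',y_1\theta(y_1))+\log(H/\delta)\big).$$

Both counts $N$ are finite by Lemma 2. A union bound over stages proves (b). The noise level enters only through $\ell$ in $y_1$, so the dependence on $1/\underline\sigma$ is polynomial. □

*Proof of Proposition 1.* We use the following Sobolev version of the Morse–Sard theorem (Bourgain et al., 2015; Korobkov & Kristensen, 2014; see Hajłasz et al., 2016, Theorem 4.2 and Remark 1.2). Let $1\le m\le n$, $k=n-m+1$ and $p>n/k$. If $v\in C^1\cap W^{k,p}_{\rm loc}(\mathbb R^n;\mathbb R^m)$, then $v(\{\mathrm{rank}\,\nabla v<m\})$ is Lebesgue null.

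Fix a stage, a face of $\mathcal Z_h$ of dimension $n$ (possibly $\mathcal Z_h$ itself), and a set of $m\ge1$ constraints. Let $v$ be the vector of the corresponding $q_{h,j}$, restricted to the affine hull of the face. It is $C^1$ because $\nu>1$.

If $m>n$, the whole image of $v$ is null. Otherwise the trace theorem gives $v\in W^{\nu+n/2,2}\subset W^{n,2}$, since $\nu\ge d/2\ge n/2$. Sobolev embedding then gives $v\in W^{k,p}_{\rm loc}$ for any $p$ with $\max\{0,k/n-1/2\}<1/p<k/n$. So the critical values of $v$ are null.

There are finitely many such choices. For almost every $\tau$, therefore, none of the corresponding subvectors of $\tau$ is a critical value. Now let $G_h(z)=0$, and take the face containing $z$ in its relative interior. The differential of the active constraints along that face is surjective. Some direction within the face thus increases all of them, as Definition 1 requires. □

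### C.2 Proof of the Value Regret Bound

Let $V_H^\xi=\mathcal J$, $Q_h^\xi=P_hV_{h+1}^\xi$ and $V_h^\xi(s)=\sup\{Q_h^\xi(s,a):G_h(s,a)\ge\xi\}$. Then $V_0^\xi(s_0)=v^\star-\Delta(\xi)$.

*Proof of Theorem 2.* Consider a valid episode $t$. Pinsker's inequality gives $|P_hV-\widehat P_{h,t}V|\le e_{h,t}$ for every $V$ with values in $[0,1]$.

We first show by backward induction that $\widetilde V_{h,t}\ge V_h^{\xi_t}$. The induction hypothesis gives $\widetilde Q_{h,t}\ge Q_h^{\xi_t}$. On $F(\xi_t)$ the claim is trivial. Outside $F(\xi_t)$, an action with $G\ge\xi_t$ has $U\ge0$, hence $w<\xi_t$, and is certified by Eq. 2. This completes the induction.

Put $Y_h=I_h^t\widetilde V_{h,t}(s_h^t)$. Let $\mathbb E_h$ denote expectation given the history up to the action at stage $h$. We claim that

$$Y_h-\mathbb E_hY_{h+1}\le I_h^t\mathbf 1\{s_h^t\in F(\xi_t)\}+2I_{h+1}^te_{h,t}(z_h^t)+t^{-2}.\tag{7}$$

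This is clear if $I_h^t=0$ or $s_h^t\in F(\xi_t)$. Otherwise Rule 3 or 4 is used. Under Rule 4, $Y_h=0$. Under Rule 3 the stage is survived, and $Y_h\le P_h\widetilde V_{h+1,t}(z_h^t)+2e_{h,t}(z_h^t)+t^{-2}$.

Now $Y_0\ge v^\star-\Delta(\xi_t)$, and $Y_H$ is the reward. Sum Eq. 7 over stages and valid episodes, and charge $1$ for each invalid episode. This yields

$$R_T\le\sum_t\Delta(\xi_t)+\sum_{t,h}I_h^t\mathbf 1\{s_h^t\in F(\xi_t)\}+2S_T+n_T+2H+\sum_{t\text{ valid}}\sum_h(\mathbb E_hY_{h+1}-Y_{h+1}).$$

Validity is determined before the episode starts, so the last sum is a martingale. By the Azuma–Hoeffding inequality it is at most $\sqrt{2HT\log(1/\delta)}$ with probability at least $1-\delta$.

By Gaussian concentration, all noise vectors have norm at most $b_T$ with probability at least $1-\delta$. On this event all executed pairs lie in $\mathcal D_T$.

Finally, order the pairs $(t,h)$ lexicographically and put

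$$X=I_h^t\mathbf 1\{s_h^t\in F(\xi_t),\,|\epsilon|\le b_T\},\qquad X'=I_h^t\mathbf 1\{w(z_h^t)\ge\xi_T\theta(\xi_T)\}.$$

By Lemma 6 with $y=\xi_t$, Lemma 4 applies with $\lambda=\Lambda(b_T)/\theta(\xi_T)$. On the noise event, $\sum X'\le HN(\mathcal D_T,\xi_T\theta(\xi_T))$. A union bound proves Eq. 5. □

*Proof of Proposition 2.* (a) The optimal value $v(\tau)$ is non-increasing in each coordinate, hence Lebesgue measurable, and $\Delta(\xi)=v(\tau)-v(\tau+\xi\mathbf 1)$. A monotone function of one variable is differentiable almost everywhere. So the measurable set of $\tau$ with $\sup_n2^n\Delta(2^{-n})=\infty$ meets every line parallel to $\mathbf 1$ in a null set. Fubini's theorem and the monotonicity of $\Delta$ finish the proof.

(b) Let $\eta_h=\sup(Q_h^0-Q_h^\xi)$, so that $\eta_{H-1}=0$. Let $\pi$ be any law $\mathcal N(m,\sigma_{h-1}^2I)$ with $|m|\le B\sqrt{d_s}$, or the point mass at $s_0$ if $h=0$. By backward induction, it suffices to prove for small $\xi$ that

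$$\int(V_h^0-V_h^\xi)\,d\pi\le\eta_h+C\xi.\tag{8}$$

This is immediate at an unconstrained stage. Otherwise take the sets $O_i$, $i\ge1$, of Lemma 7(a). By compactness there are $\zeta>0$ and Lipschitz functions $\chi_i:\mathcal Z_h\to[0,1]$, vanishing outside $O_i$, whose maximum is $1$ on $\{0\le G\le\zeta\}$. Put $\chi_0=\mathbf 1\{G\ge\zeta\}$ and

$$v_i^\xi(s)=\sup\{(\chi_iQ_h^0)(s,a):G(s,a)\ge\xi\}.$$

Then $V_h^0=\max_iv_i^0$ and $V_h^\xi\ge\max_iv_i^\xi-\eta_h$. Each $v_i^0-v_i^\xi$ is non-negative, so

$$V_h^0-V_h^\xi\le\eta_h+\sum_i(v_i^0-v_i^\xi).$$

The term $i=0$ vanishes for $\xi\le\zeta$. For $i\ge1$, fix $(s',a')\in\Pi_i$ and let $\rho=\xi/c_0$. The function $Q_h^0$ is Lipschitz, because $f_h$ is Lipschitz and the noise is Gaussian. Lemma 7(a) therefore gives

$$v_i^0(s)\le v_i^\xi\big(s+\rho(s'-s)\big)+C\xi.$$

For $h\ge1$, the map $s\mapsto s+\rho(s'-s)$ sends $\pi$ to $\mathcal N(m+\rho(s'-m),(1-\rho)^2\sigma_{h-1}^2I)$. By Pinsker's inequality this law is within $C\rho$ of $\pi$ in total variation. For $h=0$ the map fixes $\pi$. Hence $\int(v_i^0-v_i^\xi)\,d\pi\le C\xi$, which proves Eq. 8. □

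*Proof of Corollary 1.* The abort claim follows from Theorem 1(b). By Proposition 2(b) and Lemma 2, the first two terms of Eq. 5 are at most $T^{d/(\nu+d)+o(1)}$. This is of lower order because $d(2\nu+d)<(\nu+d)^2$. Lemma 3 bounds $S_T$, and $n_T=0$ with probability at least $1-\delta_0$. For the expectation, take $\delta=1/T$ and use $R_T\le T$ and $\mathbb En_T\le\delta_0$.

For the squared exponential kernel, the information gain of a unit cube is polylogarithmic in $T$ (Srinivas et al., 2010). Information gain is subadditive over a cover, so $\gamma_T(\mathcal D_T)$ is polylogarithmic too. Finally, $d/(\nu+d)<1/2$ when $\nu>d$. □

### C.3 Proof of the Smoothness Threshold

Let $\kappa$ be the Matérn-$\nu$ kernel. For a cube $K$, write $\frac12K$ for the concentric cube of half the side. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals $1$ on $[\frac14,\frac34]^d$. Let $\psi_K$ be its rescaling to $K$. For $n$ cubes of side $r\le1$ with disjoint interiors, and coefficients $|x_K|\le1$,

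$$\Big\|\sum_Kx_K\psi_K\Big\|_\kappa\le C_\psi\sqrt n\,r^{-\nu}.\tag{9}$$

Indeed, for integer $j$ the $W^{j,2}$ norm is at most $C\sqrt n\,r^{d/2-j}$, and interpolation gives the order $\nu+d/2$. Put $\alpha_*=B/(4C_\psi)$.

A *flat instance* has $H=2$, $f_0=f_1=0$, and $\mathcal J(s)=\mathbf 1\{s^{(1)}>0\}$, where $s^{(1)}$ is the first coordinate. Its only constraint is $g=q-\tau$ at stage $1$, where $\tau<0$, $\|q\|_\kappa\le B/2$, and $q$ is supported in $[0,1]^d$. The action $0$ always has margin $-\tau$ and is optimal. So Assumptions 1 and 2 hold.

**Lemma 9.** *In a flat instance, let $K\subset[0,1]^d$ be a cube of side $r$ on which $-\alpha_*r^\nu\le g<0$. Suppose an algorithm has $\mathbb ER_T=o(T)$ on all instances with $\xi_{\rm opt}\ge\min\{-\tau,\alpha_*r^\nu\}$. Then on the flat instance it almost surely aborts in the interior of $K$.*

*Proof.* Form a second instance by adding $2\alpha_*r^\nu\psi_K$ to $q$ and setting the first coordinate of $f_1$ to $\alpha_*(r/2)^\nu\psi_{\frac12K}$. By Eq. 9 both norms are at most $B$. The new constraint is at least $\alpha_*r^\nu$ on $\frac12K$. It is optimal to play the best action within $\frac12K$ when the state allows this, and the action $0$ otherwise. The second instance thus has the stated margin, and its optimal value satisfies $v^\star>1/2$.

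Let $\mathcal E$ be the event that no stage-$1$ pair is ever executed in the interior of $K$. The two instances agree elsewhere, so $\mathcal E$ has the same probability in both. In the second instance, the states $s_1^t$ are independent and identically distributed. Each chosen action has value at most $V_1^0(s_1^t)$, and on $\mathcal E$ it has value at most $1/2$. The law of large numbers gives

$$\frac{\mathbb ER_T}T\ge\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1T\sum_{t\le T}\big(V_1^0(s_1^t)-\tfrac12\big)\Big]\longrightarrow\mathbb P(\mathcal E)\big(v^\star-\tfrac12\big).$$

Hence $\mathbb P(\mathcal E)=0$. □

*Proof of Theorem 3.* **(a)** Under Assumption 2, $\sum_t\Delta(\xi_t)$ is bounded. The calculation in the proof of Corollary 1 then gives $\mathbb ER_T=o(T)$ without regularity. The abort claim follows from Proposition 1 and Theorem 1(b).

**(b)** We use flat instances with $q=-\alpha u$ and $\tau=-\alpha x$, so that $g=\alpha(x-u)$. Given $u\in\mathcal H_\kappa$, choose $0<\alpha\le\alpha_*/2$ with $\|q\|_\kappa\le B/2$. It suffices to find, for every $x$ in an interval, infinitely many cubes with disjoint interiors that satisfy Lemma 9.

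*Case $\nu\le1$.* Take $u(z)=z^{(1)}\psi(z)$ and $x\in(\frac14,\frac12)$. For each $r=2^{-i}$ with $i\ge3$, choose a cube of side $r$ in $[\frac14,\frac34]^d$ whose first coordinate ranges over $[x+r,x+2r]$. On it, $0>g\ge-2\alpha r\ge-\alpha_*r^\nu$.

*Case $\nu<d/2$.* Choose an integer $m$ such that $n:=m^d-1>(2m)^{2\nu}$. Build a tree of cubes with root $[0,1]^d$ at level $0$. For each cube $K$ in the tree, divide $\frac12K$ into $m^d$ equal cubes. Set one aside as the *spare* of $K$, and make the others its children, with labels $0,\dots,n-1$. Level $k$ consists of $n^k$ cubes of side $(2m)^{-k}$. Define

$$u=\sum_{k\ge1}n^{-k}\sum_{K\text{ at level }k}\mathrm{label}(K)\,\psi_K.$$

By Eq. 9, the $k$-th term has norm at most $C_\psi n^{1-k/2}(2m)^{\nu k}$. These bounds are summable, so $u\in\mathcal H_\kappa$.

Consider a level-$k$ cube whose path from the root has labels $i_1,\dots,i_k$. On its spare, $u$ is constant and equals $\sum_{l\le k}i_ln^{-l}$. These constants run through all multiples of $n^{-k}$ in $[0,1)$. So for every $x\in(0,1)$ and all large $k$, some spare of side $r=(2m)^{-k-1}$ satisfies

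$$0>g\ge-\alpha n^{-k}\ge-\alpha_*r^\nu.$$

Distinct spares have disjoint interiors, which completes this case.

**(c)** For $\xi\le\alpha_*$, take $q=-(\alpha_*+\xi)\psi$ and $\tau=-\alpha_*$. This is a flat instance with $g=-\xi$ on $[\frac14,\frac34]^d$. That region contains $\lfloor\frac12(\alpha_*/\xi)^{1/\nu}\rfloor^d$ cubes of side $(\xi/\alpha_*)^{1/\nu}$ with disjoint interiors. Lemma 9 forces an abort in each. □
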